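# Spectral Embedding of a Cluster in an Arbitrary Background, and the Threshold of Vanilla SVD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest spectral clustering method projects the columns of an adjacency matrix onto its $r$ leading singular vectors. Its analysis normally requires a low-rank mean with an eigen-gap, or Gaussian noise. We remove these requirements. Suppose $s$ of the $n$ vertices draw their edges independently from a common law, with variances at most $\sigma^2$, and the rest of the graph is arbitrary. We prove that, at every depth $r$, these vertices are embedded in a set of diameter $O(\sqrt{n/s}\,(\sigma\sqrt r+\sqrt{\log n}))$.

We then show that the factor $\sqrt{n/s}$ is necessary. This settles the question of Vu, and of Mao and Zhang, on vanilla SVD in the general hidden partition problem. The algorithm fails under Vu's separation condition, by a polynomial factor and even with a bounded number of clusters. Its worst-case threshold for $k$ clusters is $\Theta(\sigma\sqrt{nk/s})$ over a wide range of parameters. The proof controls a weighted form of the spectral embedding norm of Cheng and Mishne without any gap.

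## 1 Introduction

Reducing dimension by a truncated SVD is among the most common preparations for clustering. The hope is that the projection keeps the differences between clusters and discards the noise within them. This is difficult to justify because the projection is computed from the same noise. When the cut in the spectrum falls among nearly equal eigenvalues, the retained eigenvectors are unstable and may concentrate on a few points.

The standard benchmark is the *hidden partition problem*. The $n$ vertices of a graph form $k$ clusters of size at least $s$. Edges are independent, with probabilities $P_{uv}$ that depend only on the clusters of $u$ and $v$, and with variances at most $\sigma^2$. Let $\Delta$ be the least distance between columns of $P$ from different clusters. An embedding is *perfect* if, for some $\rho$, distances within clusters are at most $\rho$ and distances across clusters are at least $4\rho$.

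Simplifying an algorithm of McSherry [2], Vu [3] showed that an SVD with random sample splitting gives a perfect embedding when
$$\Delta\ge K\big(\sigma\sqrt{n/s}+\sqrt{\log n}\big).\tag{1}$$
He left open the analysis of *vanilla SVD* (his SVD I), which projects all columns onto the $k$ leading singular vectors and then clusters by distance. Mao and Zhang [4] proved that it works in the symmetric block model, under (1) up to logarithmic factors, and asked about the general model. Neither paper commits to a formula for the general case. The natural conjecture is that sample splitting is an artifact of the proof, so that (1) suffices.

In this paper we show that this conjecture is false, and we find the condition that replaces (1). Vanilla SVD succeeds in every hidden partition model when
$$\Delta\ge K\sqrt{n/s}\,\big(\sigma\sqrt k+\sqrt{\log n}\big).\tag{2}$$
The first term is necessary up to a constant and the second up to logarithmic factors, in the ranges given in Theorem 4.1. For example, there are models with a bounded number of clusters in which (1) asks for $\Delta\gtrsim\sqrt{\log n}$ and the algorithm fails at $\Delta\asymp n^{1/4}/\log n$.

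The sufficiency of (2) is a special case of our main result, Theorem 3.1, which involves no block model. It concerns one cluster inside an arbitrary background and holds at all depths simultaneously. It therefore also covers graphs of high rank, graphs with many tiny clusters, and PCA of heteroskedastic data with outliers.

Our starting point is the idea of Cheng and Mishne [1]. They split a graph into clusters and background, and replace individual eigenvectors by a sum of squared eigenvector entries, the *spectral embedding norm*. This sum is an integral of the resolvent, so it is unaffected by eigenvalue crossings inside the summation range. Their deterministic analysis still needs a gap at the end of that range. We apply the norm to the difference of two vertices, and let the randomness of the cluster take the place of the gap.

Section 2 sets up the model. Section 3 states the upper bound and Section 4 the lower bounds. Proofs are in Section 5, and the last section has further remarks.

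**Notations.** $A_u$ is the $u$-th column of $A$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. $\mathbb 1(H>t)$ is a spectral projector. $K$ and $c$ are positive absolute constants that may change between occurrences, and $n$ is larger than an absolute constant. "With high probability" (w.h.p.) means with probability $1-O(n^{-10})$.

### 1.1 Related works

Entrywise analyses of vanilla spectral methods include Abbe, Fan, Wang and Zhong [5], Mukherjee and Zhang [6], and Mao and Zhang [4]. They assume that the relevant eigenvalues of the mean stand out from the noise. Mehrotra, Tran, Vu and Zampetakis [7] give row-wise bounds for truncations of a perturbed low-rank matrix, in terms of its singular values and gaps. Mukherjee, Peng and Zhang [8] recover large clusters in the presence of small ones, by an algorithm with additional steps.

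The closest gap-free result is that of Löffler, Zhang and Zhou [9]. They treat mixtures of isotropic Gaussians and use rotation invariance to control the singular vectors that are dominated by noise. Zhang and Zhou [10] allow sub-Gaussian noise, with a gap or a data-driven rank. In the Gaussian analogue of our model, a bound like Theorem 3.1 follows from rotation invariance within the cluster. Bernoulli entries have no such symmetry, and sparse ones do behave differently. Florescu and Perkins [11] showed that degree fluctuations localize the singular vectors of a lopsided bipartite graph, and our second lower bound uses their mechanism.

Local laws for Wigner-type matrices [12, 13] give delocalization under conditions on the entire variance profile, which are unavailable here. The size of our resolvent bound was suggested by the a priori $L^2$ bound for the quadratic vector equation [14]. Exchanging entries between two columns is a known device in random graph theory, e.g. [15]. Lemma 1 combines the truncation argument of Koltchinskii and Mendelson [16] with the Gaussian projection from the proof of the little Grothendieck inequality.

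## 2 The Embedding Norm of a Pair

### 2.1 A cluster and its background

Let $A$ be a random symmetric $n\times n$ matrix with entries in $[-1,1]$. Split the indices into a cluster $\mathcal C$ of size $s\ge2$ and a background $\mathcal B$.

**Assumption 1.**

(a) The entries in the rows of $\mathcal C$ are independent up to symmetry, and are independent of the block $A_{\mathcal{BB}}$.

(b) For each $l\in\mathcal B$, the entries $A_{ul}$, $u\in\mathcal C$, have a common law. The off-diagonal entries of $A_{\mathcal{CC}}$ have a common law, and so do its diagonal entries.

Nothing else is assumed about $A_{\mathcal{BB}}$, and we condition on it throughout. Let $p_l$ and $\sigma_l^2$ be the mean and variance of $A_{ul}$ for $u\in\mathcal C\setminus\{l\}$. Put
$$p=(p_l)_l,\qquad \Sigma=\operatorname{diag}(\sigma_l^2),\qquad \sigma=\max_l\sigma_l,\qquad \kappa=1+\frac ds\le\frac ns,$$
where $d$ is the number of $l\in\mathcal B$ with $\sigma_l>0$.

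### 2.2 Truncated SVD and the weighted norm

Let $(\lambda_i,\psi_i)$ be orthonormal eigenpairs of $A$ with $|\lambda_1|\ge|\lambda_2|\ge\cdots$, and set $\lambda_{n+1}=0$. Let $\Pi_r$ project onto $\psi_1,\dots,\psi_r$. The depth-$r$ embedding is $u\mapsto\Pi_rA_u$. Define
$$S_r(w)=\sum_{i\le r}\lambda_i^2\langle\psi_i,w\rangle^2=\|\Pi_rAw\|^2 .$$
For $w=e_u$ this is the weighted embedding norm of [1], with weight $\lambda^2$ and with $A$ in place of the random-walk matrix. We use it for *pair vectors*
$$w=(e_u-e_v)/\sqrt2,\qquad u\ne v\in\mathcal C.$$
For these, $2S_r(w)$ is the squared distance between the two embedded vertices.

Given $w$, let $H$ be the compression of $A$ to $w^\perp$, and let $a$ be the projection of $Aw$ onto $w^\perp$. The function $g_w(z)=w^T(A-z)^{-1}w$ satisfies the Schur complement formula
$$1/g_w(z)=w^TAw-z-a^T(H-z)^{-1}a.\tag{3}$$
The advantage of a pair vector is that $a$ remains centered after conditioning on $H$, whatever the mean of $A$ is.

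### 2.3 A guiding example

Join $s$ vertices to $N\gg s$ others, each edge with probability $1/2$, and add no other edges. Apart from one outlier, the $s$ singular values of the bipartite block are all close to $\sigma\sqrt N$. Each corresponding eigenvector of $A$ has half of its mass on the small side.

Keeping $r$ of these eigenvectors therefore adds about $\sigma^2Nr/s$ to the squared norm of a typical embedded cluster vertex. A subspace chosen independently of that vertex would capture only $\sigma^2r$ of its noise. Reusing the data thus amplifies the squared error by about $N/s$. We will show that no background can cause a larger amplification.

## 3 Theoretical Analysis of the Embedding

### 3.1 The resolvent of a pair

The factor $\kappa$ enters through the following lemma. It limits how much a quadratic form chosen after seeing the data can inflate most of the data points.

**Lemma 1.** Let $y_1,\dots,y_m$ be independent random vectors with $\mathbb E\,y_jy_j^T\preceq\Sigma$, where $\operatorname{rank}\Sigma\le D$ and $D\ge m$. With probability at least $1-e^{-cm}$, for every $W\succeq0$, at most $m/50$ indices $j$ satisfy
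$$y_j^TWy_j>K\,\frac Dm\operatorname{tr}(\Sigma W).$$

We will show that all pair vectors have comparable resolvent entries. A bound for one pair, supplied by Lemma 1, then extends to every pair.

**Proposition 1 (Resolvent bound).** There is an absolute constant $K_0$ such that, under Assumption 1 with $s\ge K_0\log n$, the following holds for some deterministic $1\le M\le K\sqrt\kappa$ and $1\le\Lambda\le K\log n$. W.h.p., for all pair vectors $w$,
$$|g_w(x+i\eta)|\le \frac M{|x|}\qquad\text{whenever }\ 1\le|x|\le2n,\quad \eta\ge\frac{M\Lambda}{|x|}.$$

### 3.2 From the resolvent to the embedding norm

The next proposition says that the top of the spectrum of $H$ captures no more of $a$ than an independent subspace would. It rests on a gap-free version of the resolvent integral in [1].

**Proposition 2 (Mass above the cut).** Under Assumption 1, w.h.p. the following holds for all pair vectors, all $r\ge1$ and all $\theta\in[0,n]$. If $A$ has at most $r$ eigenvalues larger than $\theta$, then
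$$\|\mathbb 1(H>\theta+2n^{-2})\,a\|^2\le K(\sigma^2r+\log n).$$

The two estimates combine deterministically.

**Proposition 3 (Summation over the top of the spectrum).** Let $A$ be any real symmetric matrix and $w$ any unit vector, with $H,a,g_w$ as in Section 2.2. Let $M,U\ge1$, $\theta\ge\sqrt{2MU}$ and $\eta(x)=2MU/x$. Suppose that

(i) $|g_w(x+i\eta(x))|\le M/x$ for $\theta\le x\le2\|A\|$;

(ii) $\|\mathbb 1(H>\theta')\,a\|^2\le U$ for some $\theta'\le\theta+\eta(\theta)$.

Then
$$\sum_{i:\ \lambda_i\ge\theta}\lambda_i^2\langle\psi_i,w\rangle^2\le900\,M^2U .$$

We arrive at the main result.

**Theorem 3.1 (A cluster in an arbitrary background).** Under Assumption 1, w.h.p., simultaneously for all $1\le r\le n$ and all $u,v\in\mathcal C$,
$$\|\Pi_r(A_u-A_v)\|\le K\sqrt\kappa\,\big(\sigma\sqrt r+\sqrt{\log n}\big),\tag{4}$$
$$\|\Pi_rA_u-p\|\le K\sqrt\kappa\,\big(\sigma\sqrt r+\sqrt{\log n}\big)+\frac{|\lambda_{r+1}|}{\sqrt s}.\tag{5}$$

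The theorem has no condition on gaps, rank, sparsity, or the sizes of other clusters. Since it is uniform in $r$, the depth may be chosen from the data. The background affects only the last term of (5), which is observable and decreases with the depth.

### 3.3 Consequences

**1. Hidden partitions.** The diagonal of $A$ may be either zero or drawn like the other entries.

**Corollary 3.2.** In any hidden partition model, with probability $1-O(n^{-9})$, for all $r\ge\operatorname{rank}P$,
$$\max_u\|\Pi_rA_u-P_u\|\le K\min\Big\{\sqrt{n/s}\,\big(\sigma\sqrt r+\sqrt{\log n}\big),\ \ \sigma\sqrt n+\sqrt{\log n}\Big\}.$$
In particular, vanilla SVD gives a perfect embedding under (2).

**2. Graphs with no spectral structure.** We always have $|\lambda_{r+1}|\le\|A\|_F/\sqrt r\le n/\sqrt r$. At depth $r=\lceil\sqrt n\rceil$, the right side of (5) is therefore at most $Kn^{3/4}/\sqrt s$. So this single depth denoises every cluster of size $s\gg\sqrt n$ to accuracy $o(\sqrt n)$, whatever the rest of the graph is.

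**3. PCA with heteroskedastic noise and outliers.**

**Corollary 3.3.** Let $X\in[-1,1]^{d\times N}$ and $n=d+N$. Suppose $s\ge2$ of its columns are i.i.d. with mean $p$ and independent coordinates of variance at most $\sigma^2$. Suppose the other columns are independent of these and otherwise arbitrary. Let $Q_r$ project onto the $r$ leading left singular vectors, and let $\varsigma_{r+1}$ be the next singular value. W.h.p., for all $r\le\min(d,N)$ and each of the $s$ columns,
$$\|Q_rX_u-p\|\le K\sqrt{1+d/s}\,\big(\sigma\sqrt r+\sqrt{\log n}\big)+\varsigma_{r+1}/\sqrt s .$$

For $d\lesssim s$, the first term is of the same order as the usual bound for a projection independent of the data.

## 4 Models on Which Vanilla SVD Fails

Call an embedding *inverted* if some two vertices of one cluster are farther apart than some two vertices of different clusters. An inverted embedding is not perfect, and no distance threshold distinguishes its within-cluster pairs from its cross pairs.

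**Theorem 4.1.** There are absolute constants $c,k_0>0$ with the following property. Let $k\ge k_0$, $ks\le n/8$ and $\sigma^2\le1/4$. In each case below there is a hidden partition model with $k$ clusters, smallest size $s$, variances at most $\sigma^2$ and the stated separation, whose depth-$k$ embedding is inverted with probability $1-o(1)$.

(a) If $\sigma^2s\ge k\log k$ and $\sigma^2n\ge\log^2n$, one can have $\Delta\ge c\,\sigma\sqrt{nk/s}$.

(b) If $s\ge\log^{10}n$ and $100s/n\le\sigma^2\le1/(s\log^4n)$, one can have $\Delta\ge\sigma\sqrt n/10$. Moreover, deleting the $k-1$ longest edges of the minimum spanning tree returns a wrong partition.

Suppose the conditions of (a) hold and $\sigma^2k\ge\log n$. Then Corollary 3.2 and Theorem 4.1 show that **the worst-case threshold of vanilla SVD is $\Theta(\sigma\sqrt{nk/s})$**. This is $\sqrt k$ times the leading term of (1). For constant $\sigma$, the range is $\log n\lesssim k$ and $k\log k\lesssim s\le n/(8k)$.

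In (b), taking $\sigma^2=1/(s\log^4n)$ gives failure at $\Delta\asymp\sqrt{n/s}/\log^2n$. This matches the second term of (2) up to a factor $\log^{5/2}n$. Taking $k=k_0$, $s=\lfloor\sqrt n/(10\log^2n)\rfloor$ and $\sigma^2=100s/n$ gives the example from the introduction. There $\sigma\sqrt{n/s}=10$, while $\Delta\gtrsim n^{1/4}/\log n$.

**The construction.** Let $\ell=\lceil\log_2k\rceil+1$, and let $\alpha\le1/2$ solve $\alpha(1-\alpha)=\sigma^2$. Given $q\in(0,1]$ and an integer $t\in[s,n/8]$, take the following clusters:

- $\mathcal C$, of size $s$;
- $D_1$ and $D_2$, of size $t$;
- $T_1,\dots,T_\ell$, of size $\lfloor n/(8\ell)\rfloor$;
- $k-4-\ell$ clusters of size $s$, labelled by distinct subsets of $\{1,\dots,\ell\}$ with at least two elements;
- $\mathcal B_0$, consisting of the remaining $N\ge n/2$ vertices.

The edge probability is $1-\alpha$ between $\mathcal C$ and $\mathcal B_0$. It is $q$ inside $D_1$ and inside $D_2$. It is $1$ inside each $T_j$, and between $T_j$ and each cluster whose label contains $j$. All other probabilities are $0$.

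Then $\operatorname{rank}P\le4+2\ell\le k/4$ for $k\ge k_0$. A column of $D_i$ differs from the column of any other cluster by $q$ on $D_i$. Any other two distinct columns differ by $1$ on some $T_j$, or by $1-\alpha$ on $\mathcal B_0$. Hence
$$\Delta\ge\min\big\{q\sqrt t,\ \sqrt{n/(16\ell)}\big\}.\tag{6}$$
The spare dimensions of the embedding will be filled by noise from the $\mathcal C$–$\mathcal B_0$ block, as in Section 2.3.

The rank deficiency of $P$ is inessential. Changing the within-cluster probabilities generically by at most $n^{-3}$ makes the rank equal to $k$, and changes the law of $A$ by $o(1)$ in total variation.

## 5 Proofs

We use Talagrand's convex concentration inequality, symmetrization, contraction and bounded differences [17], the matrix Bernstein inequality [18], and the following two results.

**Quadratic forms** (Adamczak [19], applied to a single matrix). Let $\xi$ have independent centered coordinates bounded by $2$, let $Q$ be real symmetric, and let $t\ge1$. With probability at least $1-2e^{-t}$,
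$$|\xi^TQ\xi-\mathbb E\,\xi^TQ\xi|\le K\Big(\sqrt{t\,\mathbb E\|Q\xi\|^2}+t\|Q\|\Big).\tag{7}$$
Since $\mathbb E\|Q\xi\|^2\le4\|Q\|_1\|Q\|$ in general, and $Q^2\preceq Q$ when $0\preceq Q\preceq I$, this gives
$$|\xi^TQ\xi|\le K(\|Q\|_1+t\|Q\|),\tag{8}$$
$$\xi^TQ\xi\le2\,\mathbb E\,\xi^TQ\xi+Kt\qquad\text{if }0\preceq Q\preceq I.\tag{9}$$
We apply (7) and (8) to complex symmetric $Q$ through real and imaginary parts. We always take $t=K\log n$, with $K$ large enough for a union bound over the polynomially many events involved.

**Norms** (Bandeira and van Handel [20]). Let $E$ be symmetric, with independent centered entries bounded by $1$ and variances at most $\sigma^2$. W.h.p.,
$$\|E\|\le K(\sigma\sqrt n+\sqrt{\log n}).\tag{10}$$

**Two ways to condition.** Fix a pair $u,v\in\mathcal C$. On $w^\perp$ use the orthonormal basis consisting of $e_l$ for $l\ne u,v$ and $w'=(e_u+e_v)/\sqrt2$. The coordinates of $a$ are $(A_{lu}-A_{lv})/\sqrt2$ and $(A_{uu}-A_{vv})/2$. Let $A^0$ be $A$ with rows and columns $u,v$ set to zero. It preserves $w^\perp$, and we also view it as an operator there.

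(F1) The vector $a$ is independent of $A^0$. Its coordinates are independent, symmetric and bounded by $2$. Their variances are $\sigma_l^2$, and at most $1$ for the coordinate along $w'$.

(F2) Reveal all of $A$, except that each $(A_{lu},A_{lv})$ and $(A_{uu},A_{vv})$ is revealed only as an unordered pair. This determines $H$ and $A^0$. The coordinates of $a$ are still independent and symmetric, because the two members of each pair are i.i.d.

We have $\operatorname{rank}(H-A^0)\le2$, $\|H-A^0\|\le2n$ and $\operatorname{rank}(A-A^0)\le4$. The resolvent identity then gives, for $\operatorname{Im}z=\eta>0$,
$$\|(H-z)^{-1}-(A^0-z)^{-1}\|_1\le\min\Big\{\frac4\eta,\frac{4n}{\eta^2}\Big\},\qquad \|(A-z)^{-1}-(A^0-z)^{-1}\|_1\le\frac8\eta.\tag{11}$$

***Proof of Lemma 1.*** Almost surely each $y_j$ lies in the range of $\Sigma$. After a linear change of variables we may assume $y_j\in\mathbb R^D$ and $\Sigma=I$. Put $T=1000\sqrt{D/m}$, $\phi(y)=\min\{|y|/T,1\}$ and
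$$Z=\sup_{\|f\|\le1}\sum_{j=1}^m\phi(\langle y_j,f\rangle).$$
Let $\epsilon_j$ be independent random signs. By symmetrization and contraction,
$$\mathbb EZ\le\frac mT+\frac4T\,\mathbb E\Big\|\sum_j\epsilon_jy_j\Big\|\le\frac{m+4\sqrt{mD}}T\le\frac m{200}.$$
Each $y_j$ changes $Z$ by at most $1$, so $Z\le m/100$ with probability at least $1-e^{-cm}$. On this event, for every $f$, at most $m/100$ indices satisfy $|\langle y_j,f\rangle|>T\|f\|$.

Now take $W\succeq0$ with $\operatorname{tr}W=1$ and draw $f\sim\mathcal N(0,W)$. Then $\mathbb P(\|f\|>4)\le1/16$. If $y_j^TWy_j>64T^2$, then $\mathbb P(|\langle y_j,f\rangle|>4T)\ge0.6$. Each such index thus satisfies $|\langle y_j,f\rangle|>T\|f\|$ with probability at least $1/2$. Averaging over $f$ shows that there are at most $m/50$ of them. ∎

***Proof of Proposition 1.*** For $z=x+i\eta$ write $G=(A-z)^{-1}$, and define
$$W=\eta\operatorname{Im}G=\frac{\eta^2}{(A-x)^2+\eta^2},\qquad \omega=z+\operatorname{tr}(\Sigma G),\qquad Y=\eta\operatorname{Im}\omega=\eta^2+\operatorname{tr}(\Sigma W).$$
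None of these depends on the pair. We have $0\preceq W\preceq I$, and $Y$ is increasing in $\eta$. For $\eta>2n$ the claim follows from $|g_w|\le1/\eta$. So we work in the domain $\mathcal D=\{|x|\le2n,\ 1/n\le\eta\le2n\}$.

*Step 1: all pairs see the same $\omega$.* We claim that, for $\Lambda=K\log n$, w.h.p.
$$\Big|\frac1{g_w(z)}+\omega(z)\Big|\le\frac{\max\{Y,\Lambda\}}{2\eta}\qquad\text{for all pairs and all }z\in\mathcal D.\tag{12}$$

Fix $w$ and $z$, and let $R=(A^0-z)^{-1}$. By (F2), (8) and (11),
$$|a^T(H-z)^{-1}a-a^TRa|\le K\log n/\eta.$$
By (F1) and (11), the mean $\mu=\mathbb E[a^TRa\mid A^0]$ satisfies $|\mu-\operatorname{tr}(\Sigma G)|\le11/\eta$. Since $R^*R=\operatorname{Im}R/\eta$,
$$\mathbb E\big[\|Ra\|^2\mid A^0\big]=\operatorname{Im}\mu/\eta\le(Y+11)/\eta^2 .$$
Hence (7) gives $|a^TRa-\mu|\le K(\sqrt{Y\log n}+\log n)/\eta$. Also $|w^TAw|\le2\le2\sqrt Y/\eta$. Substituting these bounds in (3),
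$$|1/g_w+\omega|\le K\big(\sqrt{Y\log n}+\log n\big)/\eta .$$
This holds simultaneously for all pairs and all $z$ in a grid of polynomial size. On $\mathcal D$, the functions $1/g_w$, $\omega$ and $Y$ have Lipschitz constants polynomial in $n$; for $1/g_w$ this follows from (3). So the bound extends to all of $\mathcal D$ with a larger $K$, and (12) follows.

*Step 2: one pair has little spectral mass near $x$.* Choose $m=\lfloor s/2\rfloor$ disjoint pairs in $\mathcal C$, with pair vectors $w_1,\dots,w_m$. Write $Aw_j=b_j+y_j+y_j'$. Here $b_j$ holds the coordinates in pair $j$, the vector $y_j$ holds those in later pairs, and $y_j'$ holds the rest. Then $\|b_j\|\le2$.

The $y_j$ depend on disjoint sets of entries, so they are independent. The same is true of the $y_j'$. All these vectors have second moment matrix $\preceq\Sigma$, and $\operatorname{rank}\Sigma\le d+s\le3\kappa m$.

Since $s\ge K_0\log n$, Lemma 1 applies w.h.p. to both families. Thus for each $z$ there is a pair vector $w$, depending on $z$, with
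$$(Aw)^TW(Aw)\le K\big(\kappa\operatorname{tr}(\Sigma W)+1\big).$$
Since $x^2\le2\lambda^2+2(\lambda-x)^2$ for every $\lambda$, we have $x^2W\preceq2AWA+2\eta^2I$. So this pair satisfies
$$x^2\,\eta\operatorname{Im}g_w(z)=x^2\,w^TWw\le K\kappa\,(Y+1).\tag{13}$$

*Step 3: a lower bound on $|\omega|$ when $Y\ge\Lambda$.* In this case the error in (12) is at most $\frac12\operatorname{Im}\omega$. Therefore $\operatorname{Im}(-1/g_w)\ge\frac12\operatorname{Im}\omega$ and $|1/g_w|\le\frac32|\omega|$. It follows that
$$\eta\operatorname{Im}g_w=\eta\,|g_w|^2\operatorname{Im}(-1/g_w)\ge\frac{2Y}{9|\omega|^2}.$$
Compare this with (13). The factor $Y$ cancels, and we obtain, with $M_0=K\sqrt\kappa\ge1$,
$$|\omega(z)|\ge|x|/M_0\qquad\text{whenever }z\in\mathcal D\text{ and }Y(z)\ge\Lambda.\tag{14}$$

*Step 4: the case $Y<\Lambda$.* Put $M=4M_0$ and let $M\Lambda/|x|\le\eta\le2n$, so that $z\in\mathcal D$. If $Y(x+i\eta)<\Lambda$, there is $\eta_1\in(\eta,\sqrt\Lambda\,]$ with $Y(x+i\eta_1)=\Lambda$. For $\tau\in[\eta,\eta_1]$,
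$$|\partial_\tau\omega(x+i\tau)|\le1+\operatorname{tr}(\Sigma GG^*)=Y(x+i\tau)/\tau^2\le\Lambda/\tau^2 .$$
Applying (14) at $\eta_1$ and integrating,
$$|\omega(x+i\eta)|\ge\frac{|x|}{M_0}-\frac\Lambda\eta\ge\frac{|x|}{2M_0}.$$
By (14), this bound also holds when $Y\ge\Lambda$.

Both $Y/\eta$ and $\Lambda/\eta$ are now at most $|\omega|$. Hence (12) gives $|g_w|\le2/|\omega|\le M/|x|$ for every pair. ∎

***Proof of Proposition 2.*** Fix a pair and a point $t\in n^{-2}\mathbb Z\cap[0,2n]$. With $\tau=n^{-4}$, define the smoothed step
$$f(y)=\frac12+\frac1\pi\arctan\frac{y-t}\tau=\frac12+\frac1\pi\int_\tau^\infty\operatorname{Re}\frac1{y-t-i\eta}\,d\eta .$$
Integrating the first bound in (11) along this vertical line gives
$$\|f(H)-f(A^0)\|_1\le K\log n .$$
No gap at $t$ is needed for this. Also $\|f(H)-f(A^0)\|\le1$. So (F2) and (8) give
$$a^Tf(H)a\le a^Tf(A^0)a+K\log n .$$
By (F1) and (9), $a^Tf(A^0)a\le2\sigma^2\operatorname{tr}f(A^0)+K\log n$. By interlacing, $\operatorname{tr}f(A^0)\le\operatorname{tr}f(A)+4$. Thus w.h.p., for all pairs and all such $t$,
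$$a^Tf(H)a\le2\sigma^2\operatorname{tr}f(A)+K\log n .$$

Given $\theta$, choose $t\in[\theta+n^{-2},\theta+2n^{-2}]$. Then $f\le n^{-2}$ on $(-\infty,\theta]$, so $\operatorname{tr}f(A)\le r+1$. Finally, $\mathbb 1(H>\theta+2n^{-2})\preceq2f(H)$. ∎

***Proof of Proposition 3.*** We may assume $\theta\le\|A\|$. Write $\eta=\eta(\theta)$, so that $\eta\le\theta$. Put
$$a_+=\mathbb 1(H>\theta')\,a,\qquad \tilde A=A-wa_+^T-a_+w^T .$$
Then $\|\tilde A\|\le2\|A\|$. Let $\tilde g(z)=w^T(\tilde A-z)^{-1}w$, and let $\rho$ be the spectral measure of $w$ with respect to $\tilde A$.

The vectors $a_+$ and $a-a_+$ lie in orthogonal invariant subspaces of $H$. So (3) gives $1/\tilde g=1/g_w+a_+^T(H-z)^{-1}a_+$. By (ii), at $z=x+i\eta(x)$ the last term has modulus at most $U/\eta(x)=x/(2M)$. Together with (i), this yields, for $\theta\le x\le2\|A\|$,
$$|\tilde g(x+i\eta(x))|\le\frac{2M}x,\qquad \rho\big([x-\eta(x),x+\eta(x)]\big)\le2\eta(x)\operatorname{Im}\tilde g\le\frac{8M^2U}{x^2}.\tag{15}$$

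The range of $\mathbb 1(H>\theta')$ is invariant under $\tilde A$. Hence so is its orthogonal complement $\mathcal K$, which contains $w$ and is orthogonal to $a_+$. The compression of $\tilde A$ to $\mathcal K\cap w^\perp$ has no eigenvalue above $\theta'$. By interlacing, $\rho$ has at most one atom above $\theta'$.

Split $w=w_0+w_1$ with $w_1=\mathbb 1(\tilde A\ge\theta-\eta)\,w$. Both parts lie in $\mathcal K$. Apply (15) at $\theta$, and also at the atom above $\theta+\eta$ if there is one. This gives
$$\|w_1\|^2\le16M^2U/\theta^2,\qquad \|\tilde Aw_1\|^2\le40M^2U .$$
Since $w_1\perp a_+$,
$$\|Aw_1\|\le\|\tilde Aw_1\|+\|a_+\|\le8M\sqrt U.\tag{16}$$

It remains to treat $w_0$. Let $\lambda_i\ge\theta$. The eigenvalue equation reads
$$(\lambda_i-\tilde A)\psi_i=\langle a_+,\psi_i\rangle\,w+\langle w,\psi_i\rangle\,a_+ .$$
The spectral support of $w_0$ lies below $\theta-\eta$, so $(\lambda_i-\tilde A)^{-1}w_0$ is a well-defined vector of $\mathcal K$. Taking the inner product with it gives
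$$\langle w_0,\psi_i\rangle=J(\lambda_i)\,\langle a_+,\psi_i\rangle,\qquad J(\lambda)=\int_{y<\theta-\eta}\frac{d\rho(y)}{\lambda-y}.$$
For $y<\theta\le\lambda$ we have $\lambda/(\lambda-y)\le1+\theta/(\theta-y)$. Hence $\lambda J(\lambda)\le1+\theta J(\theta)$. Moreover,
$$J(\theta)\le2\int_{y<\theta-\eta}\frac{(\theta-y)\,d\rho(y)}{(\theta-y)^2+\eta^2}\le2\Big(|\tilde g(\theta+i\eta)|+\frac{\|w_1\|^2}\eta\Big)\le\frac{20M}\theta .$$
Bessel's inequality now gives
$$\sum_{\lambda_i\ge\theta}\lambda_i^2\langle w_0,\psi_i\rangle^2\le(21M)^2\|a_+\|^2\le(21M)^2U .$$
Combining this with (16) by the triangle inequality proves the claim. ∎

***Proof of Theorem 3.1.*** Suppose first that $s<K_0\log n$. By (9), w.h.p. every pair satisfies
$$S_r(w)\le\|Aw\|^2\le K(\sigma^2\kappa s+\log n)\le K\kappa\log n,$$
which gives (4).

Otherwise, work on the events of Propositions 1 and 2 for both $A$ and $-A$. The latter also satisfies Assumption 1. Given $r$, let $U=K(\sigma^2r+\log n)$ be at least $\Lambda$ and at least the bound in Proposition 2. Put
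$$\theta=\max\{|\lambda_r|,\sqrt{2MU}\}.$$
The indices $i\le r$ with $|\lambda_i|<\theta$ have $\lambda_i^2<2MU$, so they contribute at most $2MU$ to $S_r(w)$. If $\theta>n$, there are no other indices.

If $\theta\le n$, at most $r$ eigenvalues of $A$ exceed $\theta$. Propositions 1 and 2 then verify (i) and (ii) of Proposition 3, with $\theta'=\theta+2n^{-2}$. The same holds for $-A$. Hence $S_r(w)\le1802\,M^2U$, which proves (4).

For (5), let $\bar e=\mathbf 1_{\mathcal C}/s$ and write
$$\Pi_rA_u-p=\Pi_rA(e_u-\bar e)-(I-\Pi_r)A\bar e+(A\bar e-p).$$
The first term is an average of vectors bounded by (4). The second has norm at most $|\lambda_{r+1}|/\sqrt s$.

For the third, $\mathbb E\|A\bar e-p\|^2\le K(\sigma^2\kappa+1/s)$. This norm is a convex function of the independent entries, with Lipschitz constant at most $2/\sqrt s$. By Talagrand's inequality it is at most $K(\sigma\sqrt\kappa+\sqrt{\log n})$ w.h.p. ∎

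***Proof of Corollaries 3.2 and 3.3.*** In a hidden partition model, $E=A-P$ satisfies (10); a zero diagonal adds at most $1$ to its norm. For $r\ge\operatorname{rank}P$, Weyl's inequality gives $|\lambda_{r+1}|\le\|E\|$. Hence $\|\Pi_rA-P\|\le2\|E\|$. This is the second bound, and it implies the first when $s=1$.

For $s\ge2$, each cluster satisfies Assumption 1 with $p=P_u$ and $\kappa\le n/s$. The first bound follows from (5) and a union bound over the clusters. If all errors are at most $\Delta/10$, the embedding is perfect with $\rho=\Delta/5$.

For Corollary 3.3, apply (5) at depth $2r$ to $\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$. Here $\kappa\le1+d/s$, and $\Pi_{2r}$ acts as $Q_r$ on the first block. ∎

***Proof of Theorem 4.1.*** Write $A=A'\oplus A''$, where $A'$ is the block on $\mathcal B_0\cup\mathcal C$. Let $X$ be the $N\times s$ biadjacency matrix of $A'$, and let $\bar X=X-\mathbb EX$. All estimates below hold with probability $1-o(1)$.

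*Part (a).* Take $t=\lfloor n/8\rfloor$ and $q=c_0\sigma\sqrt{k/s}$, with $c_0$ a small constant. The hypothesis gives $q\le c_0\sigma^2/\sqrt{\log k}$. So all variances are at most $\sigma^2$, and (6) gives $\Delta\ge(c_0/3)\,\sigma\sqrt{nk/s}$.

Put $\beta=\sigma\sqrt N/2$. By (10), the noise in $A''$ has norm at most $K(\sqrt{qn}+\sqrt{\log n})<\beta$. Hence $A''$ has at most $k/4$ eigenvalues of modulus at least $\beta$.

By Chernoff's bound and (10), $\|\bar X\|_F^2\ge\sigma^2Ns/2$ and $\|\bar X\|\le K\sigma\sqrt n$. The singular values of $\bar X$ below $\beta$ contribute at most $\sigma^2Ns/4$ to $\|\bar X\|_F^2$. So at least $cs$ singular values of $\bar X$ are at least $\beta$. Since $s\ge4k\log k$, we have $cs\ge k+1$ when $k_0$ is large. As $\mathbb EX$ has rank one, it follows that $|\lambda_k|\ge\beta$.

The total mass of $\psi_1,\dots,\psi_k$ on the block $A''$ is therefore at most $k/4$. On the bipartite block $A'$, an eigenvector with nonzero eigenvalue has exactly half of its mass on $\mathcal C$. So the total mass on $\mathcal C$ is at least $3k/8$, and the direction $\mathbf 1_{\mathcal C}$ accounts for at most $1$ of it. With $\bar e=\mathbf 1_{\mathcal C}/s$,
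$$\sum_{u\in\mathcal C}\|\Pi_kA(e_u-\bar e)\|^2\ge\beta^2(3k/8-1)\ge\beta^2k/4 .$$
Thus two vertices of $\mathcal C$ are embedded at distance at least $\frac16\sigma\sqrt{nk/s}$.

On the other hand, $E=A-P$ satisfies $\|\Pi_kE\|_F^2\le k\|E\|^2\le K\sigma^2kn$. So each of $D_1,D_2$ contains a vertex $v$ with $\|\Pi_kE_v\|\le K\sigma\sqrt k$. These two vertices are embedded at distance at most
$$q\sqrt{2t}+K\sigma\sqrt k\le\big(c_0/2+K\sqrt{s/n}\big)\,\sigma\sqrt{nk/s}.$$
Since $s/n\le1/(8k_0)$, this is less than $\frac16\sigma\sqrt{nk/s}$ for suitable $c_0$ and $k_0$.

*Part (b).* Take $q=1$ and $t=\lceil\sigma^2n/100\rceil\ge s$. Then (6) gives $\Delta\ge\sigma\sqrt n/10$. A vertex of $D_1$ and a vertex of $D_2$ are embedded at distance at most $\sqrt{2t}\le\sigma\sqrt n/6$. We will find $u\in\mathcal C$ at distance at least $(1-o(1))\sigma\sqrt N$ from every other vertex. This proves inversion. It also proves the spanning tree claim, because in the output of that procedure no retained edge is longer than a distance between different parts.

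Put $\nu=\sigma^2N\ge\log^{10}n$ and $\delta=\sqrt\nu/\log n$. Let $d_j\sim\mathrm{Bin}(N,\alpha)$ be the number of non-neighbors of $j\in\mathcal C$ in $\mathcal B_0$. These variables are independent, and $|d_j-N\alpha|\le K_1\sqrt{\nu\log n}$ for all $j$, with $K_1$ an absolute constant. Let
$$\gamma_j=\|\bar X_j\|^2=N\alpha^2+(1-2\alpha)d_j=(1+o(1))\,\nu .$$

*The largest $\gamma_j$ is isolated.* For $y\le N\alpha+2K_1\sqrt{\nu\log n}$,
$$\frac{\mathbb P(d_j=y+1)}{\mathbb P(d_j=y)}=\frac{(N-y)\alpha}{(y+1)(1-\alpha)}\ge1-\epsilon,\qquad \epsilon=K\sqrt{\log n/\nu}.$$
Summing over the next $\lfloor1/\epsilon\rfloor$ values gives $\mathbb P(d_j=y)\le K\epsilon\,\mathbb P(d_j>y)$ for $y\le N\alpha+K_1\sqrt{\nu\log n}+2\delta$. Hence, for $y\le N\alpha+K_1\sqrt{\nu\log n}$,
$$\mathbb P(y\le d_j\le y+2\delta)\le K\delta\epsilon\,\mathbb P(d_j>y),\qquad \delta\epsilon=o(1).$$
Apply this conditionally with $y=\max_{i\ne j}d_i$, and sum over $j$. The events $\{d_j>\max_{i\ne j}d_i\}$ are disjoint. So with probability $1-o(1)$ there is $u$ with $\gamma_u\ge\gamma_j+\delta$ for all $j\ne u$.

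*The Gram matrix is nearly diagonal.* The off-diagonal part of $\bar X^T\bar X$ is a sum of $N$ independent centered matrices, one for each row of $\bar X$. Each has second moment $(s-1)\sigma^4I$. Each has norm at most the squared norm of its row, which is at most $K\log n$ except with probability $n^{-20}$. After truncating on this event, the matrix Bernstein inequality bounds the norm of the sum by
$$K\big(\sigma^2\sqrt{Ns\log n}+\log^2n\big)=o(\delta).$$

Let $h=X^T\mathbf 1$, so that $h_j=N-d_j=(1+o(1))N$. Since $\mathbb EX$ is a constant matrix,
$$X^TX=\bar X^T\bar X-\frac{(\bar X^T\mathbf 1)(\bar X^T\mathbf 1)^T}N+\frac{hh^T}N .$$
The middle term has norm at most $K\sigma^2s\log n=o(1)$. Therefore
$$X^TX=\operatorname{diag}(\gamma)+F+hh^T/N,\qquad \|F\|=o(\delta).\tag{17}$$

*The embedding retains $e_u$.* By (17), $X^TX$ has at most two eigenvalues above $\gamma_u-\delta/2$. The block $A''$ equals the corresponding block of $P$ up to its diagonal, so it has at most $k/4$ eigenvalues of modulus greater than $1$. Hence $A^2$ has at most $4+k/4\le k$ eigenvalues above $\gamma_u-\delta/2$, and the range of $\Pi_k$ contains all their eigenvectors.

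Let $f=e_u-h_uh/\|h\|^2$, viewed as a vector supported on $\mathcal C$. Then $f\perp h$ and $\|f-e_u\|\le Ks^{-1/2}$. By (17),
$$\|(A^2-\gamma_u)f\|\le Ks^{-1/2}\max_j|\gamma_j-\gamma_u|+\|F\|=o(\delta).$$
It follows that $\|(I-\Pi_k)f\|=o(1)$. Consequently $\|\Pi_kA^2f-\gamma_ue_u\|=o(\gamma_u)$ and $\|Af\|^2=(1+o(1))\gamma_u$. For every $v\ne u$,
$$\|\Pi_k(A_u-A_v)\|\ge\frac{\langle e_u-e_v,\Pi_kA^2f\rangle}{\|Af\|}=(1-o(1))\sqrt{\gamma_u}.$$
Since $\gamma_u=(1+o(1))\sigma^2N$, this completes the proof. ∎

## 6 Further Comments

*The cost of reusing the data.* With sample splitting, the noise that survives the projection is $\sigma\sqrt k+\sqrt{\log n}$ [3]. Theorem 3.1 shows that dropping the split multiplies this by at most $\sqrt{n/s}$. Theorem 4.1(a) shows that the full factor can occur. The bound is a worst case over backgrounds, and particular models can behave better. For the symmetric block model with large $k$, the bound of [4] is smaller than (2).

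*The remaining logarithms.* When $\sigma^2k<\log n$, the second term of (2) dominates. We have shown that term to be necessary only up to a factor $\log^{5/2}n$, and only for $\log^{10}n\le s\le\sqrt n/(10\log^2n)$. The exact power of the logarithm remains open.

*Scope.* The lower bounds concern clustering by distances, which is the algorithm in the question of [3, 4]. They do not exclude other ways of processing the same embedding, such as $k$-means. The upper bound locates the vertices of a cluster. It makes no claim about where background vertices are placed.
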